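# Lipschitz Feedback and Optimal Exit Probabilities: A Curvature Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fleming and Tsai found the exponential rate $I$ of the least probability that a controlled diffusion with small noise leaves a domain by a given time. We determine when $I$ can be approached by Lipschitz feedback laws that do not depend on the noise level. For convex velocity sets in dimension $n\ge2$, this is possible in every smooth bounded domain if and only if each velocity set is a point or has a support function satisfying $h''\le h$ along great circles. Otherwise it fails in a smoothed union of two balls. When the velocity sets contain the origin in their interiors, the criterion for an infinite horizon is the convexity of their flowers. In a three-dimensional example with one input, the Lipschitz rate tends to zero as the horizon grows, while $I$ stays bounded away from zero.

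## 1. Introduction

Consider the controlled diffusion in $E^n$, $n\ge 2$,

$$d\xi=b(\xi(t),y(t))\,dt+\varepsilon^{1/2}dw,\qquad \xi(0)=x. \tag{1.1}$$

The control takes values in a compact set $Y$, and we assume that the velocity sets $F(x)=b(x,Y)$ are convex. A feedback law amounts to a Borel *drift* $\beta(t,x)\in F(x)$. Given a smooth bounded domain $D$, let $q^\varepsilon_\beta(x,T)$ be the probability of leaving $D$ by time $T$, and let $q^\varepsilon$ be its minimum over $\beta$. Fleming and Tsai [FT] proved that

$$I(x,T)=\lim_{\varepsilon\to0}\,-\varepsilon\log q^\varepsilon(x,T) \tag{1.2}$$

exists and is the lower value of a differential game.

Call $\beta$ *Lipschitz* if it is Lipschitz in $x$, uniformly in $t$. For such a drift the Ventcel–Freidlin estimates [FW] show that $-\varepsilon\log q_\beta^\varepsilon$ tends to

$$I_\beta(x,T)=\inf\Big\{\tfrac12\int_0^\theta|\dot\phi-\beta(t,\phi)|^2dt:\ \phi(0)=x,\ \phi(\theta)\notin D,\ \theta\le T\Big\}. \tag{1.3}$$

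Let

$$J(x,T)=\sup\{I_\beta(x,T):\beta\text{ Lipschitz}\}. \tag{1.4}$$

Then $J\le I$, and drifts which are merely continuous do no better than $J$ (§2). In [FT] the game is motivated by maximizing $I_\beta$, but the Lipschitz condition is set aside as too restrictive and the proof takes another route. Our purpose is to find exactly when their theorem can be strengthened to $J=I$.

Let $h$ be the support function of a compact convex set $F$. Primes denote distributional derivatives with respect to arc length on a great circle. We call $F$ *round* if it is a single point, or if on every great circle

$$h''\le h. \tag{1.5}$$

Convexity of $F$ is the mirror inequality $h''\ge-h$. For a smooth body, (1.5) says that no radius of curvature exceeds twice the signed distance from the origin to the tangent plane.

Our main result (Theorem 4.1) is that **$J=I$ in every domain if and only if every $F(x)$ is round.** For a vessel with unit top speed in a constant current $c$, Lipschitz feedback therefore suffices in every domain precisely when $|c|\le\frac12$. For a centered ellipsoid of velocities, the ratio of the extreme axes must be at most $\sqrt2$. Polytopes and sets with empty interior always fail, unless they are points.

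The end of [FT] raises the study of $I^*(x)=\lim_{T\to\infty}I(x,T)$. Define $J^*$ in the same way. When $0$ is interior to the velocity sets, Theorem 4.2 shows that $J^*=I^*$ in every domain if and only if each set

$$P(x)=\bigcup_{y\in F(x)}\{p:|p-y|\le|y|\} \tag{1.6}$$

is convex. Up to a factor 2, this is the *flower* of $F(x)$, whose convexity characterizes the reciprocal bodies of Milman, Milman and Rotem [MMR]. Theorem 4.3 bounds the loss under the same interior condition, and shows that without it one can have $J^*=0<I^*$.

The limit (1.2) and related escape problems have been treated by viscosity methods [FS] and by large deviations methods [DK], [DM], and recently with path-dependent coefficients [CF]. We know of no criterion for $J=I$ in this literature. It is classical that continuous strategies can be inferior in differential games. The fixed point argument against them goes back to Barabanova and Subbotin [BS]; see also Brykalov [Br]. We use a version of it in Lemma 3.4. The smoothing of subsolutions in §2 is also standard; see Fleming and Vermes [FV].

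The result closest in form to ours is due to Roos [R]. She showed that, for smooth Hamiltonians depending only on the momentum, viscosity and variational solutions agree for all Cauchy data only in the convex or concave case. As in [R] and Bernard [Be], we exploit a corner that violates the entropy condition. Here, however, the data are fixed, only the domain can be chosen, and the Hamiltonian need not be smooth. The criterion is also different: the Hamiltonian $|p|-\frac12|p|^2$ is neither convex nor concave, yet it produces no gap.

In §2 we show that roundness is concavity of the Hamiltonian truncated at zero, and obtain lower bounds for $J$. The main work is in §3, where we construct a domain with $J<I$ for an arbitrary constant velocity set that is not round. The theorems are assembled in §4.

## 2. Preliminary Results

As in [FT], $b$ is of class $C^1$, is bounded by $B_1$, and is Lipschitz in $x$ with constant $B_2$. A *domain* is a bounded open set with $C^3$ boundary. Throughout, $n\ge2$ and each $F(x)$ is convex. Put

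$$h(x,p)=\max_{y\in F(x)}p\cdot y,\qquad H(x,p)=h(x,p)-\tfrac12|p|^2,\qquad G=\min(H,0).$$

Then $P(x)=\{p:H(x,p)\ge0\}$.

**Lemma 2.1.** *If $\beta,\beta'$ are bounded Borel functions with $|\beta-\beta'|\le\delta$ on $[0,T]\times D$, then*

$$\big|(-\varepsilon\log q^\varepsilon_\beta)^{1/2}-(-\varepsilon\log q^\varepsilon_{\beta'})^{1/2}\big|\le\delta(T/2)^{1/2}.$$

*Proof.* Let $a,a'$ be the two quantities in parentheses, and let $c=\delta^2T/2$. For $k>1$, the Girsanov density of the stopped processes has $k$-th moment at most $e^{k(k-1)c/\varepsilon}$. Hölder's inequality gives $a\ge(1-k^{-1})a'-(k-1)c$. If $a'>c>0$, the choice $k=(a'/c)^{1/2}$ yields $\sqrt a\ge\sqrt{a'}-\sqrt c$. This inequality is trivial in the other cases. Now exchange $\beta$ and $\beta'$. ∎

If $\{\chi_j\}$ is a finite smooth partition of unity with bounded derivatives, then

$$\beta(t,x)=\sum_j\chi_j(t,x)\,b(x,y_j),\qquad y_j\in Y, \tag{2.1}$$

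is a Lipschitz drift. Such drifts approximate every continuous drift uniformly on $[0,T]\times\overline D$. By Lemma 2.1, every continuous drift therefore has $\limsup(-\varepsilon\log q^\varepsilon_\beta)\le J$.

Displaying the dependence on the velocity sets, a change of time scale gives

$$I(x,T;\lambda F)=\lambda I(x,\lambda T;F),\qquad\lambda>0. \tag{2.2}$$

We set $I=0$ outside $D$. For the standard facts on viscosity solutions used below, see [BC].

**Lemma 2.2.** *For each $T_0>0$, $I$ is Lipschitz on $E^n\times[T_0,\infty)$. In $D$, the functions $I$ and $I^*$ are viscosity solutions of*

$$I_T=H(x,I_x),\qquad H(x,I^*_x)=0.$$

*Almost everywhere in the whole space, $I_T\le G(x,I_x)$ and $I^*_x\in P(x)$.*

*Proof.* The function $I$ is nonincreasing in $T$, and $I(x,T_0)\le C\operatorname{dist}(x,\partial D)$ by [FT, Lemma 2.2]. From (2.2) and Lemma 2.1,

$$\big|(\lambda I(x,\lambda T))^{1/2}-I(x,T)^{1/2}\big|\le|\lambda-1|B_1(T/2)^{1/2}.$$

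Hence $I$ is Lipschitz in $T$, with $|I_T|\le I/T+B_1(2I/T)^{1/2}$. This is bounded for $T\ge T_0$.

Let $I^\varepsilon=-\varepsilon\log q^\varepsilon$. Lemma 2.3, Theorem 3.2, (2.15) and (3.15) of [FT] give, for $T'<T''$ and small $\varepsilon$,

$$I^\varepsilon(x',T'')\le I^\varepsilon(x,T')+C(T',T'')|x-x'|,\qquad x,x'\in D.$$

Together with monotonicity and continuity in $T$, this makes the convergence in (1.2) locally uniform. Since $I^\varepsilon_T=\frac\varepsilon2\Delta I^\varepsilon+H(x,I^\varepsilon_x)$, the limit is a viscosity solution.

Outside $D$ the function $I$ is at its minimum, so its only possible supergradient there is $0$. Thus every supergradient $(p,a)$ at a time $T\geq T_0$ satisfies $-C\le a\le H(x,p)$. This bounds $p$ and proves the Lipschitz estimate. It follows that $I(\cdot,T+\cdot)\to I^*$ uniformly as $T\to\infty$, so $I^*$ is a Lipschitz viscosity solution. The last two assertions hold at every point of differentiability. ∎

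**Lemma 2.3.** *A compact convex set $F$ is round if and only if its function $G$ is concave. A round set other than a point is strictly convex and has $0$ in its interior.*

*Proof.* Since $G\le0$, it is concave if and only if $H$ is locally concave on $\{H<0\}$. Indeed, where $G$ falls furthest below one of its chords, it is negative.

It suffices to test concavity on planes through $0$. In polar coordinates $H=\rho h(\psi)-\rho^2/2$, and $\{H<0\}=\{\rho>h+|h|\}$. In the polar frame the Hessian of $H$ is diagonal, with entries $-1$ and $(h+h'')/\rho-1$. So $G$ is concave if and only if

$$h''\le|h|\quad\text{on every great circle.} \tag{2.3}$$

Round sets satisfy (2.3). Conversely, (2.3) and convexity give $|h''|\le|h|$. In particular $h$ is $C^1$ on every great circle, so $F$ is strictly convex. If $h>0$ on the sphere, then $0$ is interior to $F$ and (2.3) is (1.5).

Suppose instead that $h(\nu)\le0$ for some unit vector $\nu$. Since $h(\nu)+h(-\nu)\ge0$, each great circle through $\nu$ contains a zero $\psi_0$ of $h$. If $h'(\psi_0)=0$, Gronwall's inequality gives $h\equiv0$ on that circle. Otherwise $h$ is negative on one side of $\psi_0$. There $h+h''=0$, so $h(\psi_0+\pi)=0$ as well. In either case the projection of $F$ on the plane of the circle has zero width in some direction. Its support function is $C^1$, so it is a point. Hence $F$ is a point. ∎

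**Lemma 2.4.** *Let $0<\kappa\le1$ and $\Gamma(x)=\{(p,a):a\le G(x,p)\}$. If $\kappa\operatorname{conv}\Gamma(x)\subset\Gamma(x)$ for all $x\in\overline D$, then $J\ge\kappa I$.*

*Proof.* Fix $\sigma>0$. Let $U(x,s)$ be $\kappa$ times a mollification of $I(x,s+\sigma)$ at scale $\delta<\sigma/2$. Constants $C$ may depend on $\sigma$ but not on $\delta$.

Let $x\in\overline D$. By Lemma 2.2, almost every gradient $(p,a)$ entering the mollification at $x$ satisfies $(p,a-C\delta)\in\Gamma(x)$. Averaging and using the hypothesis, we get

$$U_s\le H(x,U_x)+C\delta\quad\text{on }\overline D\times[0,T].$$

Also $U\le C\delta$ on $\partial D$. Write $p=U_x(x,T-t)$. By compactness there is a drift of the form (2.1) with $p\cdot\beta\ge h(x,p)-\delta$ on $[0,T]\times\overline D$. Along any path in $\overline D$,

$$\frac{d}{dt}U(\phi,T-t)\ge p\cdot(\dot\phi-\beta)+\tfrac12|p|^2-C\delta\ge-\tfrac12|\dot\phi-\beta|^2-C\delta. \tag{2.4}$$

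Integrating up to the exit time gives $I_\beta(x,T)\ge\kappa I(x,T+\sigma)-C(1+T)\delta$. Let $\delta\to0$ and then $\sigma\to0$. ∎

**Lemma 2.5.** *If $0\in\operatorname{int}F(x)$ and $P(x)$ is convex for all $x\in\overline D$, then $J^*=I^*$.*

*Proof.* There is $r>0$ with $h(x,p)\ge r|p|$ on $\overline D$. For $x\in\overline D$ and $|x'-x|\le\delta$ we have $h(x',\cdot)\le(1+B_2\delta/r)h(x,\cdot)$. Hence $P(x')\subset(1+B_2\delta/r)P(x)$.

Fix $\kappa<1$, and let $U$ be $\kappa$ times a mollification of $I^*$ at a small scale $\delta$. By Lemma 2.2 and convexity, $U_x\in\kappa'P(x)$ for some $\kappa'<1$. So at each point of $\overline D$, either $U_x=0$ or $H(x,U_x)>0$.

Near a point of the first kind take the drift $U_x$, which belongs to $F(x)$. Near a point of the second kind take $b(x,y)$ for a suitable constant $y$. A partition of unity produces a Lipschitz drift $\beta(x)$ with $U_x\cdot\beta\ge\frac12|U_x|^2$ on $\overline D$. Now (2.4) holds without its error term. Thus $I_\beta(x,T)\ge\kappa I^*(x)-C\delta$ for every $T$. Let $\delta\to0$ and $\kappa\to1$. ∎

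## 3. Domains with a Gap

In this section $F$ does not depend on $x$, and $y$ denotes a point of $F$. We fix a cost level $m>0$ and a horizon $T$. We seek a domain in which

$$J(0,T)\le m<I(0,T).$$

Against the constant drift $y$, the least action needed to move from $0$ to $v\ne0$ within time $T$ is

$$c_y(v,T)=\min_{0<t\le T}\frac{|v-ty|^2}{2t}.$$

The only minimizer is $t=\min(T,|v|/|y|)$. So $c_y$ is of class $C^1$. With $p=y-v/t$ and $a=p\cdot y-\frac12|p|^2$, direct computation gives

$$\partial_vc_y=-p,\qquad\partial_Tc_y=a,\qquad c_y=Ta-p\cdot v,\qquad a=0\ \text{ if }t<T. \tag{3.1}$$

The points attainable at cost at most $m$ form the compact convex set

$$A_y=\{ty+(2mt)^{1/2}z:\ 0\le t\le T,\ |z|\le1\},$$

which depends continuously on $y$. Its support function is

$$s_y(e)=\max_{0\le t\le T}\big[(2mt)^{1/2}|e|+t\,e\cdot y\big].$$

For $e\ne0$ the maximizer $t$ is unique and positive. Hence $s_y$ is $C^1$ away from $0$. Its gradient is the support point $k_y(e)=ty+(2mt)^{1/2}e/|e|$, which is continuous in $(y,e)$. Define

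$$s(e)=\min_{y\in F}s_y(e)=\max_{0\le t\le T}\big[(2mt)^{1/2}|e|-t\,h(-e)\big]. \tag{3.2}$$

This function is continuous, positively homogeneous, and positive for $e\neq0$. The minimum in (3.2) is attained exactly on the face $F_e$ of $F$ where $e\cdot y$ is least. The maximum is attained at $\min(T,t(e))$, where

$$t(e)=\frac{m|e|^2}{2h(-e)^2}\ \text{ if }h(-e)>0,\qquad t(e)=\infty\ \text{ otherwise.}$$

Since $\sup_{m>0}[(2mt)^{1/2}|e|-m]=t|e|^2/2$, we have

$$\sup_{m>0}\,[s(e)-m]=-T\,G(-e). \tag{3.3}$$

A supremum of convex functions is convex. By Lemma 2.3, if $F$ is not round, then $s$ is not convex for some $m$.

**Lemma 3.1.** *There is $R_0$ such that the following holds for all $R>R_0$, $y\in F$ and $e\ne0$. The closed ball of radius $R$ with outer normal $e$ at $k_y(e)$ contains $A_y\setminus\{k_y(e)\}$ in its interior. In particular $A_y$ is strictly convex.*

*Proof.* Let $|e|=1$ and $k=k_y(e)$. Let $t_*$ be the maximizer in $s_y(e)$, which is bounded away from $0$ uniformly in $y$ and $e$. The function being maximized has second derivative at most $-2c<0$, with $c$ depending only on $m$ and $T$. For $v=ty+(2mt)^{1/2}z\in A_y$ we therefore have

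$$e\cdot(k-v)\ge c(t-t_*)^2+\tfrac12(2mt)^{1/2}|e-z|^2,$$

$$|k-v|\le C|t-t_*|+(2mt)^{1/2}|e-z|.$$

Thus $|k-v|^2\le2R_0\,e\cdot(k-v)$ for some $R_0$, which is the assertion. ∎

Next we find a chord of the graph of $s$ that is tangent at one end and transversal at the other.

**Lemma 3.2.** *Suppose that $s$ is not convex. After possibly replacing $T$ by $2T$, there are linearly independent vectors $e_0,e_1$ with the following properties. Put*

$$e(\alpha)=(1-\alpha)e_0+\alpha e_1,\quad l(\alpha)=(1-\alpha)s(e_0)+\alpha s(e_1),\quad d(\alpha)=s(e(\alpha))-l(\alpha).$$

*(a) We have $d>0$ on $(0,1)$, $d\ge0$ in a two-sided neighborhood of $1$, and $\liminf_{\alpha\downarrow0}d(\alpha)/\alpha>0$.*

*(b) Either $t(e_1)>T$ or $t(e_0)<T$.*

*Proof.* Work in a plane through $0$ on which $s$ is not convex. The set $S=\{s\le1\}$ is a compact, star-shaped, nonconvex neighborhood of $0$. So some boundary point of $\operatorname{conv}S$ is not in $S$. Parametrize a supporting line at that point by $u\mapsto\ell(u)$, with $\ell(0)$ the point itself, and put $f(u)=s(\ell(u))-1$. Then $f\ge0$, $f(0)>0$, and $f$ has zeros on both sides of $0$. Let $u_-<0<u_+$ be the nearest zeros.

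If $t(\ell(u))>T$ at one of $u_\pm$, orient the line so that this happens at $u_+$. Otherwise replace $T$ by $2T$. This does not decrease $f$ and leaves $f(u_\pm)=0$. Afterwards $t(\ell(u_-))<T$.

For small $\delta>0$ define

$$\mu(\delta)=\min_{u\ge0}[f(u)+\delta u],\qquad f_\delta(u)=f(u)+\delta u-\mu(\delta),$$

and let $v_\delta$ be the smallest minimizer. Since $0\le\mu(\delta)\le\delta u_+$, we have $v_\delta\le u_+$ and $f(v_\delta)\to0$. Hence $v_\delta\to u_+$ as $\delta\to0$.

We have $f_\delta(u_-)<0<f_\delta(0)$. Let $u_\delta\in(u_-,0)$ be the largest negative zero of $f_\delta$. Then $f(u_\delta)\to0$, so $u_\delta\to u_-$. Moreover $f_\delta>0$ on $(u_\delta,v_\delta)$, and $f_\delta\ge0$ on $[0,\infty)$.

Because $\mu$ is nondecreasing,

$$f_\delta(u)\ge f_{\delta'}(u)+(\delta'-\delta)|u|\qquad(u<0,\ \delta'>\delta). \tag{3.4}$$

So $u_\delta$ is increasing in $\delta$, and has a finite derivative almost everywhere. Fix a small $\delta$ at which the derivative exists, and let $K$ exceed it. For $u$ slightly greater than $u_\delta$, put $\delta'=\delta+(u-u_\delta)/K$. Then $u_{\delta'}\le u$, so $f_{\delta'}(u)\ge0$, and (3.4) gives

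$$f_\delta(u)\ge|u|(u-u_\delta)/K.$$

Take $e_0=\ell(u_\delta)$ and $e_1=\ell(v_\delta)$. Then $d$ is $f_\delta$ reparametrized, which proves (a). Property (b) holds for small $\delta$, since $t(\cdot)$ is continuous with values in $(0,\infty]$. ∎

**Lemma 3.3.** *In the setting of Lemma 3.2, let $R>R_0$. There are a vector $e_2\neq0$, points $y_i\in F_{e_i}$ $(i=1,2)$ and a domain $D$ with the following properties. Write $k_i=k_{y_i}(e_i)$, and let $\mathcal B_i$ be the closed ball of radius $R$ with outer normal $e_i$ at $k_i$.*

*(i) $D$ is a smoothing of $\mathcal B_1\cup\mathcal B_2$, and contains the interiors of both balls.*

*(ii) There is a continuous map $v$ on $F$ with $v(y)\in A_y\setminus D$.*

*(iii) $e_2\cdot(k_2-k_1)>0$.*

*(iv) Either $t(e_1)>T$ or $t(e_2)<T$.*

*Proof.* Let $W_i=\{v:e_i\cdot v\ge s(e_i)\}$ for $i=0,1$, and choose any $y_1\in F_{e_1}$. For each $y$, the $C^1$ function $s_y(e(\alpha))-l(\alpha)$ is at least $d(\alpha)$. We draw three conclusions.

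For $y=y_1$ this function has a local minimum, equal to $0$, at $\alpha=1$. Its derivative vanishes there, so

$$e(\alpha)\cdot k_1=l(\alpha)\quad\text{for all }\alpha. \tag{3.5}$$

For $y\in F_{e_0}$ it vanishes at $\alpha=0$ and has positive derivative there. Hence

$$k_y(e_0)\in\operatorname{int}W_1\qquad(y\in F_{e_0}). \tag{3.6}$$

For every $y$, the minimax theorem gives

$$\max_{v\in A_y}\min_{0\le\alpha\le1}[e(\alpha)\cdot v-l(\alpha)]=\min_{0\le\alpha\le1}[s_y(e(\alpha))-l(\alpha)]\ge0.$$

Thus every $A_y$ meets $W_0\cap W_1$.

For $0\le\alpha<1$, let $v(y,\alpha)$ maximize $e(\alpha)\cdot v$ over $A_y\cap W_1$. The maximizer is unique, because $A_y$ is strictly convex and $e(\alpha)$ is independent of $e_1$. It is also continuous in $(y,\alpha)$. Indeed, $A_y\cap W_1$ is either a single point or the closure of its interior, and each interior point remains feasible for nearby $y$. By the preceding paragraph, $v(y,0)\in W_0$.

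Take $\alpha_j\downarrow0$ and $y^j\in F_{e(\alpha_j)}$. Passing to a subsequence, $y^j\to y^\infty\in F_{e_0}$. Then $k^j=k_{y^j}(e(\alpha_j))$ tends to $k^\infty=k_{y^\infty}(e_0)$, which lies in $\operatorname{int}W_1$ by (3.6). Let $\mathcal B^j$ be the closed ball of radius $R$ with outer normal $e(\alpha_j)$ at $k^j$, and let $\mathcal B^\infty$ be the limiting ball. We claim that for large $j$

$$v(F,\alpha_j)\cap\mathcal B^j\subset\{k^j\}. \tag{3.7}$$

If not, then along a subsequence $v^j=v(z^j,\alpha_j)\in\mathcal B^j\setminus\{k^j\}$ with $z^j\to z\in F$. The limit $v(z,0)$ belongs to $\mathcal B^\infty\cap W_0=\{k^\infty\}$. So eventually $v^j\in\operatorname{int}W_1$. The constraint is then inactive, and $v^j$ maximizes $e(\alpha_j)\cdot v$ over all of $A_{z^j}$. Therefore

$$e(\alpha_j)\cdot v^j=s_{z^j}(e(\alpha_j))\ge s(e(\alpha_j))=e(\alpha_j)\cdot k^j.$$

No point of $\mathcal B^j$ other than $k^j$ satisfies this inequality. This proves (3.7).

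Fix a large $j$, and set $e_2=e(\alpha_j)$, $y_2=y^j$ and $v(y)=v(y,\alpha_j)$. Then (iv) follows from Lemma 3.2(b). By (3.5), $e_2\cdot(k_2-k_1)=d(\alpha_j)>0$, which is (iii).

The compact set $v(F)$ lies in $W_1$, so it meets $\mathcal B_1$ at most at $k_1$. By (3.7) it meets $\mathcal B_2$ at most at $k_2$. As $k_1\ne k_2$, it misses the crease $\partial\mathcal B_1\cap\partial\mathcal B_2$. The two spheres are distinct, have the same radius, and both enclose $0$ by Lemma 3.1. Hence they cross transversally. Fill in the crease smoothly, within a neighborhood that misses $v(F)$. The resulting domain satisfies (i) and (ii). ∎

**Lemma 3.4.** *In this domain, $J(0,T)\le m$.*

*Proof.* Since $0\in D$, we have $v(y)\ne0$. So the functions

$$\theta(y)=\min(T,|v(y)|/|y|)>0,\qquad u(y)=v(y)/\theta(y)-y$$

are continuous on $F$, and $\frac12\theta|u|^2=c_y(v(y),T)\le m$.

Let $\beta$ be a Lipschitz drift. For $y\in F$, solve $\dot\phi_y=\beta(t,\phi_y)+u(y)$ with $\phi_y(0)=0$. The map

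$$y\mapsto\frac1{\theta(y)}\int_0^{\theta(y)}\beta(t,\phi_y(t))\,dt$$

is continuous from $F$ into $F$. By Brouwer's theorem it has a fixed point $y$. For this point, $\phi_y(\theta)=\theta(y+u)=v(y)\notin D$. The action of $\phi_y$ is at most $m$, so $I_\beta(0,T)\le m$. ∎

**Lemma 3.5.** *In this domain, $I(0,T)>m$.*

*Proof.* Using the constant drift $y_i$, we have near $(0,T)$

$$I(x,T')\ge V_i(x,T'):=\min_{v\in\partial\mathcal B_i}c_{y_i}(v-x,T').$$

By Lemma 3.1, $V_i(0,T)=m$, and $k_i$ is the only minimizer. Hence $V_i$ is differentiable at $(0,T)$. Let $t_i=\min(T,t(e_i))$. By (3.1), the gradient is $(p_i,a_i)$, where

$$p_i=y_i-\frac{k_i}{t_i}=-\Big(\frac{2m}{t_i}\Big)^{1/2}\frac{e_i}{|e_i|},\qquad a_i=p_i\cdot y_i-\tfrac12|p_i|^2.$$

Also $t_ia_i=Ta_i$ and $m=Ta_i-p_i\cdot k_i$.

Suppose that $I(0,T)\le m$. Then both $V_i$ touch $I$ from below at $(0,T)$. The whole segment from $(p_1,a_1)$ to $(p_2,a_2)$ therefore consists of subgradients of $I$. Put $p^\lambda=p_1+\lambda(p_2-p_1)$. By Lemma 2.2,

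$$a_1+\lambda(a_2-a_1)\ge H(p^\lambda)\ge p^\lambda\cdot y_1-\tfrac12|p^\lambda|^2,\qquad0\le\lambda\le1.$$

The outer expressions agree at $\lambda=0$. Differentiating there, and using $y_1-p_1=k_1/t_1$, we find $t_1(a_2-a_1)\ge k_1\cdot(p_2-p_1)$. Thus

$$t_1a_2-p_2\cdot k_1\ \ge\ t_1a_1-p_1\cdot k_1\ =\ m\ =\ Ta_2-p_2\cdot k_2,$$

that is,

$$p_2\cdot(k_2-k_1)\ge(T-t_1)a_2.$$

By (iv), either $t_1=T$ or $a_2=0$, so the right side is zero. Since $p_2$ is a negative multiple of $e_2$, this contradicts (iii). ∎

**Lemma 3.6.** *Suppose that $F\supset\{|y|\le r\}$ for some $r>0$, and that $P=\{H\ge0\}$ is not convex. Fix $m>0$. If $T$ and then $R$ are chosen large enough, Lemma 3.3 applies, and its domain has $I^*(0)>m$.*

*Proof.* For $T>m/(2r^2)$ we have $t(e)<T$ for all $e\neq0$. Then $s(e)=m|e|^2/(2h(-e))$, so $\{s\le m\}=-P$ and $s$ is not convex. Also $a_1=a_2=0$.

Let $\beta_i=y_i$ for $t\le T$. For $t>T$, let $\beta_i(t,x)$ be the point of $\{|y|\le r\}$ nearest to $Ty_i-x$. Consider a path with $|\phi(0)|\le1$ and total action at most $m+1$ against $\beta_i$. Put $\rho=|\phi-Ty_i|$. Then $\rho(T)\le1+(2(m+1)T)^{1/2}$. After time $T$, wherever $\rho> r$,

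$$\tfrac12|\dot\phi-\beta_i|^2\ge\tfrac12(\dot\rho+r)^2\ge2r\dot\rho.$$

So for all $t\ge T$,

$$\rho(t)\le r+1+(2(m+1)T)^{1/2}+\frac{m+1}{2r}.$$

Choose $T$ so large that the right side is less than $rT$; this persists if $T$ is doubled. Since $e_i\cdot y_i\le-r|e_i|$, the path stays after time $T$ in a bounded part of the half-space $\{e_i\cdot v\le0\}$. On the other hand, $e_i\cdot k_i/|e_i|\ge\min_{|e|=1}s(e)>0$. So this bounded part is interior to $\mathcal B_i$ once $R$ is large, in terms of $m$, $T$ and $F$ only.

Such a path can therefore leave $D$ only by time $T$. It follows that $I^*(x)\ge V_i(x,T)$ for $x$ near $0$. Repeat the second half of the proof of Lemma 3.5, with the equation $H(I^*_x)=0$ and with $a_1=a_2=0$. ∎

## 4. Main Results

We return to velocity sets which depend on $x$, under the assumptions of §2.

**Theorem 4.1.** *(a) If $F(x)$ is round for every $x\in\overline D$, then $J=I$ on $D\times(0,\infty)$.*

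*(b) If $F(x_0)$ is not round, then every neighborhood of $x_0$ contains a domain $D\ni x_0$, a smoothed union of two balls, such that $J(x_0,T)<I(x_0,T)$ for some $T>0$.*

*Proof.* Part (a) follows from Lemma 2.3 and Lemma 2.4 with $\kappa=1$.

For (b), let $F_0=F(x_0)$. By (3.3) and Lemmas 3.2–3.5, there are $D_0$, $T$ and $m$ with $J_0(0,T)\le m<I_0(0,T)$ for the constant velocity set $F_0$.

Let $I_\lambda,J_\lambda$ refer to $D_0$ and the velocity sets $F_\lambda(x)=F(x_0+\lambda x)$. Scale space and time by $\lambda$. For the original system in $D=x_0+\lambda D_0$ we obtain

$$I(x_0,\lambda T)=\lambda I_\lambda(0,T),\qquad J(x_0,\lambda T)=\lambda J_\lambda(0,T).$$

On $D_0$ we have $|b(x_0+\lambda x,y)-b(x_0,y)|\le\delta:=B_2\lambda\operatorname{diam}D_0$. By Lemma 2.1, $I_\lambda(0,T)\to I_0(0,T)$ as $\lambda\to0$. Projection onto $F_0$ turns a Lipschitz drift for $F_\lambda$ into one for $F_0$, changing it by at most $\delta$ on $D_0$. Hence $\limsup_{\lambda\to0} J_\lambda(0,T)\le m$. Take $\lambda$ small. ∎

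The examples in §1 are now immediate.

- For the unit ball centered at $c$, we have $h(\nu)=1+c\cdot\nu$ and $h''=-c\cdot\nu$. So (1.5) means $|c|\le\frac12$.
- For a centered ellipse with semiaxes $a\ge a'$, we have $h+h''=(aa')^2/h^3$ and $\min h=a'$. So (1.5) means $a\le\sqrt2\,a'$. Ellipsoids reduce to ellipses by projection.
- Polytopes and sets with empty interior, other than points, are excluded by Lemma 2.3.

**Theorem 4.2.** *(a) If $0\in\operatorname{int}F(x)$ and $P(x)$ is convex for every $x\in\overline D$, then $J^*=I^*$ on $D$.*

*(b) If $0\in\operatorname{int}F(x_0)$ and $P(x_0)$ is not convex, then every neighborhood of $x_0$ contains a domain $D\ni x_0$ with $J^*(x_0)<I^*(x_0)$.*

*Proof.* Part (a) is Lemma 2.5. For (b), take $D_0$ from Lemma 3.6 and scale as above. Then $J^*_\lambda(0)\le J_\lambda(0,T)\le m+o(1)$. If $F_0\supset\{|y|\le r\}$, then $F_\lambda(x)\supset(1-\delta/r)F_0$ on $D_0$. By (2.2), $I^*_\lambda(0)\ge(1-\delta/r)I_0^*(0)$. Since $I_0^*(0)>m$, small $\lambda$ gives the result. ∎

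The two criteria are different. In the plane, $P$ has radial function $2h$, so it is convex exactly when $g=1/h$ is a support function. Let $g$ be the support function of the intersection of the unit discs centered at $(\pm\frac12,0)$. Then $g\ge\frac12$, and $g+g''$ takes only the values $0$ and $1$. So $g''\le g$, and

$$h+h''=(g-g'')/g^2+2g'^2/g^3\ge0.$$

Thus $h$ is a support function. On the arcs where $g+g''=0$, however, $h''=h+2g'^2/g^3$, which violates (1.5). For this velocity set there is a gap at a finite horizon in some domain, but $J^*=I^*$ in every domain.

It remains to see how large the gap can be.

**Theorem 4.3.** *(a) If $\{|y|\le r\}\subset F(x)\subset\{|y|\le R\}$ for all $x\in\overline D$, with $r>0$, then $J\ge(r/R)I$.*

*(b) There are smooth vector fields $f,g$ on $E^3$, a domain $D$ and a point $x\in D$ such that, for $b=f+yg$ and $Y=[-3,3]$,*

$$J(x,T)\le C/T\quad(T\ge10),\qquad I^*(x)>0.$$

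*Proof.* (a) Let $G_R(p)=\min(0,R|p|-\frac12|p|^2)$, which is concave by Lemma 2.3. Put $\kappa=r/R$. If $(p,a)\in\operatorname{conv}\Gamma(x)$, then $a\le G_R(p)$. Hence

$$G(x,\kappa p)\ge G_r(\kappa p)=\kappa^2G_R(p)\ge\kappa G_R(p)\ge\kappa a,$$

and Lemma 2.4 applies.

(b) Give a shell around a torus smooth coordinates $(\alpha,\omega,\gamma)$, with $\alpha,\omega$ taken modulo $20$ and $|\gamma|<3$. Write $\|\cdot\|$ for the distance to $20\mathbb Z$. Let $f,g$ have compact support and equal $\partial_\alpha,\partial_\gamma$ where $|\gamma|\le2$. Let

$$\Sigma=\{|\gamma|\le\tfrac32\}\setminus\{\|\alpha\|<1,\ \|\omega-\gamma\|<\tfrac12\}.$$

Choose a domain with

$$\Sigma\subset D\subset\{|\gamma|<2\}\setminus\{\alpha=0,\ \omega=\gamma\}.$$

Thus the state circulates in a channel, and on each lap it must pass above or below a diagonal bar. Let $x=(10,0,0)$.

Let $\beta$ be a Lipschitz drift. Let $\theta\ge T/3$ be the largest number of the form $10+20j$ not exceeding $T$. For $|u|\le2$, follow $\dot\phi=\beta(t,\phi)+(u/\theta)\partial_\omega$ from $x$, until time $\theta$ or until exit. The action is at most $C/\theta$.

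Suppose that none of these paths leaves $D$. At time $\theta$ each then has $\alpha=0$, $\omega=u$ and $|\gamma|<2$. By the intermediate value theorem, one of them has $\gamma=u$ and so lies on the bar. This contradiction proves the bound on $J$.

To bound $I$ from below we may use a nonanticipative control, by the verification theorem (see [FT, §2]). Let $\sigma_j$ be the first time that the real lift of $\alpha$ reaches $10+20j$. At that time choose $\gamma_j\in\{-1,1\}$ with $\|\omega(\sigma_j)-\gamma_j\|\ge1$. Apply $y=\gamma_j-\gamma$ on $[\sigma_j,\sigma_{j+1})$. Until exit, Itô's formula gives

$$d\alpha=dt+dN^1,\qquad d\omega=dN^2,\qquad d\gamma=(\gamma_j-\gamma)\,dt+dN^3.$$

Here $N$, stopped at exit, is a continuous semimartingale whose drift and quadratic variation rates are $O(\varepsilon)$.

Let $\eta=1/100$. By the exponential martingale inequality, outside an event of probability at most $C(1+T)e^{-c/\varepsilon}$ we have

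$$|N(t)-N(t')|\le\eta(1+|t-t'|)\qquad(0\le t,t'\le T).$$

The constant $c>0$ does not depend on $T$. Assume that this inequality holds, and write

$$\gamma(t)=\bar\gamma(t)+\int_0^te^{t'-t}dN^3(t'),\qquad\dot{\bar\gamma}=\gamma_j-\bar\gamma,\quad\bar\gamma(0)=0.$$

Then $|\bar\gamma|\le1$, and integration by parts bounds the integral by $3\eta$. So $|\gamma|<\frac32$. If $t\in[\sigma_j,\sigma_{j+1})$ and $\|\alpha(t)\|<1$, then $8\le t-\sigma_j\le12$. At such a time

$$\|\omega-\gamma\|\ge1-13\eta-(2e^{-8}+3\eta)>\tfrac12.$$

The process therefore remains in the compact set $\Sigma$, and does not exit by time $T$. Hence $I(x,T)\ge c$ for every $T$. ∎

**Concluding remarks.** In dimension one $G$ is always concave, since $H$ is concave on each side of $0$ and $H(x,0)=0$. Lemma 2.4 then gives $J=I$ in every case.

Theorems 4.1 and 4.2 classify systems. They do not decide whether $J=I$ in a given domain when the criterion fails. We have not found the best constant in Theorem 4.3(a), and we do not know whether $J^*=0<I^*$ can occur in the plane.

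## REFERENCES

[BC] M. Bardi and I. Capuzzo-Dolcetta, *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*, Birkhäuser, 1997.

[Be] P. Bernard, Semi-concave singularities and the Hamilton–Jacobi equation, Regul. Chaotic Dyn. 18 (2013); arXiv:1406.0793.

[Br] S.A. Brykalov, Continuous feedback in some differential games, IIASA Interim Report IR-01-042, 2001.

[BS] N.N. Barabanova and A.I. Subbotin, On continuous evasion strategies in game problems on the encounter of motions, J. Appl. Math. Mech. 34 (1970).

[CF] D. Criens and F. Fuchs, Risk-sensitive exit-time control for stochastic differential equations with path-dependent coefficients, arXiv:2607.18192, 2026.

[DK] P. Dupuis and H.J. Kushner, Minimizing escape probabilities: a large deviations approach, SIAM J. Control Optim. 27 (1989), 432–445.

[DM] P. Dupuis and W.M. McEneaney, Risk-sensitive and robust escape criteria, SIAM J. Control Optim. 35 (1997), 2021–2049.

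[FS] W.H. Fleming and P.E. Souganidis, PDE-viscosity solution approach to some problems of large deviations, Ann. Scuola Norm. Sup. Pisa (4) 13 (1986), 171–192.

[FT] W.H. Fleming and C.-P. Tsai, Optimal exit probabilities and differential games, Appl. Math. Optim. 7 (1981), 253–282. Numbered statements are cited from the Brown University report of January 1980.

[FV] W.H. Fleming and D. Vermes, Convex duality approach to the optimal control of diffusions, SIAM J. Control Optim. 27 (1989), 1136–1155.

[FW] M.I. Freidlin and A.D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed., Springer, 2012.

[MMR] E. Milman, V. Milman and L. Rotem, Reciprocals and flowers in convexity, arXiv:1812.08709.

[R] V. Roos, Non-existence of global characteristics for viscosity solutions, Anal. PDE 13 (2020); arXiv:1807.01038.
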